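# Two competing algorithms at a generic fold: linear convergence against order $\sqrt5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros, Argyros, Argyros and George compared two three-step algorithms of equal cost at a solution with invertible derivative. We compare them at a simple fold of a real analytic system in $\mathbb R^d$, in exact arithmetic. The algorithm of Cordero et al. converges linearly, with ratio $3/16$, from a set of starting points of density one. The algorithm of Esmaeili and Ahmadi, although not designed for singular solutions, is generically superlinear without modification. At a generic fold its order is three for $d=1$. For every $d\ge2$ its R-order is exactly $\sqrt5$, again from a set of density one. The order $\sqrt5$ also holds for quadratic systems that satisfy two rank conditions.

*2020 Mathematics Subject Classification.* 65H10, 65H05.

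*Key words and phrases.* Singular solution, simple fold, R-order, domain of convergence.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be open, let $F:\Omega\to\mathbb R^d$ be real analytic, and let $x^*$ solve
$$F(x)=0. \tag{1.1}$$
The paper [1] compares the algorithm of Cordero et al. [2],
$$\begin{aligned}y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-\tfrac12T_n^{-1}(3F'(y_n)+F'(x_n))F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-2T_n^{-1}F(z_n),\end{aligned}\tag{1.2}$$
with that of Esmaeili and Ahmadi [7],
$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n+\tfrac13F'(x_n)^{-1}F(x_n)-\tfrac23T_n^{-1}F(x_n),\\ x_{n+1}&=z_n-\tfrac13F'(x_n)^{-1}F(z_n)-\tfrac43T_n^{-1}F(z_n).\end{aligned}\tag{1.3}$$
In both, $T_n=3F'(y_n)-F'(x_n)$. (We have corrected a misprint of [1] in the second line of (1.3).) Both were proposed as sixth order algorithms for invertible $F'(x^*)$. Each uses two values of $F$, two Jacobians and two factorizations per step.

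The algorithms thus invert the same combination of Jacobians, formed at different points $y_n$. *Do they remain comparable when $F'(x^*)$ is singular?* The question is suggested by rewriting the second line of (1.3) as
$$z_n=x_n-2T_n^{-1}F'(y_n)F'(x_n)^{-1}F(x_n).\tag{1.4}$$
If $F$ is linear, this gives $z_n=0$. If $F$ is homogeneous quadratic, then $y_n=x_n/2$ and $T_n=F'(y_n)$, so again $z_n=0$. Near a fold, $F$ behaves quadratically in one direction and linearly in the others.

At such a solution Newton's method has ratio $1/2$. It converges from a cone about the null direction [18], and from a starlike domain of density one [8]. The difficulty in accelerating it is that a very good step may leave the cone. The schemes of [4, 5, 12, 13] overcome this with specially designed extrapolation steps. Bordering [9] and the method of [14] restore quadratic convergence by using approximate null vectors. To our knowledge, the orders proved in these works do not exceed two. Recent contributions include safeguarded Anderson acceleration [3] and a superlinear homotopy endgame for corank one [11]. In one variable, Chebyshev–Halley methods can be tuned to a given multiplicity [17], and formulas built for double roots reach order four with the data used in (1.4) [15, 16].

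We know of no earlier analysis of (1.3) at singular solutions. We show that at generic folds it has R-order above two, with no parameter, rank decision or second derivative. Theorem 2.1 treats (1.2). Theorem 2.2 treats (1.3) on the line and on cones. The main result, Theorem 2.3, gives the exact R-order $\sqrt5$ for $d\ge2$ on a set of density one, even when no cone of convergence exists.

Section 2 contains the analysis, Section 3 the examples and Section 4 the conclusions.

## 2. Convergence at a fold

We begin with the conditions and functions that are needed. Throughout, $x^*$ is a *simple fold*:

**(a1)** $F(x^*)=0$ and $\ker F'(x^*)=\mathbb Rv$ with $v\neq0$.

**(a2)** $F''(x^*)(v,v)$ is not in the range of $F'(x^*)$.

Let $\psi\ne0$ be a linear functional that vanishes on this range. Put $M=\ker\psi F''(x^*)(v,\cdot)$ and $k=\dim M=d-1$. Write
$$x=x^*+sv+m,\qquad F(x)=\tfrac12f(s,m)F''(x^*)(v,v)+F'(x^*)g(s,m),$$
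with $m,g\in M$. Both algorithms are affine invariant, so we may take $x^*=0$, $x=(s,m)$ and $F=(f,g)$. Give $s$ weight one and $m$ weight two. Then
$$\begin{aligned}f&=s^2+\alpha s^3+\beta s^4+s^2\ell(m)+\lambda(m)+(\text{weight}\ge5),\\ g&=m+sSm+s^3\gamma+(\text{weight}\ge4).\end{aligned}\tag{2.5}$$
Here $\ell$ is a linear form, $\lambda$ is a quadratic form, $S$ is a linear map of $M$, and $\gamma\in M$. For $\theta,w\in M$ define
$$Q(s,\theta)=\lambda(\theta)+\tfrac14s\ell(\theta)-\tfrac18\alpha^2s^2,\qquad P(s,\theta)=S\theta+s\gamma,\qquad K=-\tfrac18S^2,\tag{2.6}$$
$$q(w)=Q(1,w),\quad p(w)=-\tfrac18SP(1,w),\quad h(w)=\lambda(p(w)),\quad R(w)=\frac{q(w)^4}{h(w)^2}Kp(w).\tag{2.7}$$

The main theorem uses two more conditions.

**(a3)** $d\ge2$, $S$ is invertible and $\lambda\not\equiv0$. Equivalently, $F''(x^*)(v,\cdot)$ is invertible and $\psi F''(x^*)$ has rank at least two.

**(a4)** One of the following holds:

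(i) $\alpha=0$, $\ell=0$ and $\gamma=0$;

(ii) none of the points $0,R(0),\dots,R^{N-1}(0)$ is a zero of $qh$, where $N=\lceil\log(4k)/\log(9/8)\rceil$.

Every quadratic system satisfies (i). Conditions (a3) and (ii) define a Zariski open set of coefficients $(\alpha,\ell,\lambda,S,\gamma)$, which is nonempty by Example 3.1. So they hold outside a proper algebraic set of Taylor coefficients of degree at most three. This is what *generic* means for $d\ge2$. For $d=1$ it means $\alpha\ne0$.

Put $e_n=\|x_n-x^*\|$. A set has *density one* if the fraction of the volume of the ball $U(x^*,r)$ that it occupies tends to $1$ as $r\to0$. Given a closed null set $Z\subset M$ and $\eta>0$, there are a compact $\Theta\subset M\setminus Z$ and $c_0>0$ such that
$$D_r=\{(s,s\theta):\ c_0r\le|s|\le r,\ \theta\in\Theta\}\tag{2.8}$$
contains all but a fraction $\eta$ of $U(0,r)$, for every $r>0$. Unless indicated otherwise, $c$ and $C$ denote positive constants that depend only on $F$.

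**Theorem 2.1.** *Suppose (a1) and (a2) hold. For a set of $x_0$ of density one, algorithm (1.2) is well defined and $e_{n+1}/e_n\to3/16$.*

*Proof.* The map $F_s(X)=(s^{-2}f(sX),s^{-1}g(sX))$ is analytic in $(s,X)$, and $F_0(\xi,u)=(\xi^2+\lambda(u),u)$. For either algorithm, a step for $F$ from $(s,s\theta)$ is $s$ times a step for $F_s$ from $(1,\theta)$.

For $F_0$, the matrices to be inverted are rational in $\theta$ and invertible at $\theta=0$, and the $M$-component of the result is zero. Hence, for $\theta$ outside an algebraic set not containing $0$, a step of either algorithm has the form
$$(s,s\theta)\longmapsto\big(s\,a(s,\theta),\ s^2b(s,\theta)\big).\tag{2.9}$$
Here $a$ and $b$ are analytic near $(0,\theta)$, and $a(0,\cdot)$ is rational.

For the function $\xi^2$ and the starting point $1$, the substeps of (1.2) give $2/3$, $1/4$ and $3/16$. Thus $a(0,0)=3/16$. The new value of $\theta$ is $sb/a$. So a cone $0<|s|<\rho$, $\|\theta\|<\rho'$ with $\rho\ll\rho'\ll1$ is invariant, and in it $s_n\to0$, $\theta_n\to0$ and $s_{n+1}/s_n\to3/16$.

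Finally, choose $\Theta$ in (2.8) so that (2.9) holds and $a(0,\cdot)\ne0$ on $\Theta$. For small $r$, one step maps $D_r$ into the cone. $\square$

We turn to algorithm (1.3). The symbol $O_i$ denotes a function of $(s,\theta)$ that is analytic near $(0,0)$ and vanishes there to order at least $i$.

**Lemma 2.1.** *Suppose (a1) and (a2) hold. For small $(s,\theta)$ with $s\ne0$, a step of (1.3) from $x=(s,s\theta)$ is well defined and gives*
$$s_+=s\,(Q+O_3),\qquad m_+=s^3\big(-\tfrac18SP+O_2\big)+s^2O_5.\tag{2.10}$$

*Proof.* Write $\ell=\ell(\theta)$ and $\lambda=\lambda(\theta)$. By (2.5),
$$F'(x)=\begin{pmatrix}s(2+3\alpha s+4\beta s^2+2s\ell+O_3)&s(\lambda'(\theta)+s\ell(\cdot)+O_2)\\ s(S\theta+3s\gamma+O_2)&I+sS+sO_1\end{pmatrix}.\tag{2.11}$$
After its first row is divided by $s$, this matrix has an analytic inverse. We solve all linear systems below in this way.

The Newton point satisfies
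$$F'(x)y=F'(x)x-F(x)=s^2\big(1+2\alpha s+3\beta s^2+2s\ell+\lambda+O_3,\ S\theta+2s\gamma+O_2\big).$$
Therefore
$$2y_s=s\big(1+\tfrac12\alpha s+(\beta-\tfrac34\alpha^2)s^2+s\ell+\lambda+O_3\big),\qquad 2y_M=s^2(P+O_2).$$
Evaluating (2.11) at $y$ gives
$$F'(y)=\begin{pmatrix}s(1+\frac54\alpha s+\frac32\beta s^2+s\ell+\lambda+O_3)&s(\frac14s\ell(\cdot)+O_2)\\ s(\frac34s\gamma+O_2)&I+\frac12sS+sO_1\end{pmatrix}.$$
So $F'(x)$ and $T/2$ both have the form
$$J=\begin{pmatrix}s(c_1+O_1)&sO_1\\ sO_1&I+c_2sS+sO_1\end{pmatrix},$$
with $(c_1,c_2)=(2,1)$ and $(\frac12,\frac14)$, respectively.

By (1.4), $Tz=F'(y)(x+2y)-F'(x)x$. The two terms are
$$F'(y)(x+2y)=\begin{pmatrix}s^2\big(2+3\alpha s+(4\beta-\frac18\alpha^2)s^2+\frac{13}4s\ell+3\lambda+O_3\big)\\ s\theta+s^2\big(\frac32S\theta+\frac52s\gamma+O_2\big)\end{pmatrix},$$
$$F'(x)x=\begin{pmatrix}s^2(2+3\alpha s+4\beta s^2+3s\ell+2\lambda+O_3)\\ s\theta+s^2(2S\theta+3s\gamma+O_2)\end{pmatrix}.$$
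Thus $Tz=s^2(Q+O_3,\,-\frac12P+O_2)$, and
$$z_s=s(Q+O_3),\qquad z_M=s^2(-\tfrac14P+O_2).$$

It follows from (2.5) that $F(z)=(s^2O_4,\ z_M+s^3O_3)$. The solution of $Ju=F(z)$ has $u_M=s^2O_1$. The first row then gives $u_s=sO_4+s^2O_2$, and the second gives
$$u_M=(I-c_2sS)z_M+s^3O_2+s^2O_5.$$
The last substep subtracts the two solutions $u$ from $z$, with weights $\frac13$ and $\frac23$. Hence $s_+=z_s+sO_3$ and $m_+=\frac12sSz_M+s^3O_2+s^2O_5$, which is (2.10). $\square$

**Theorem 2.2.** *Suppose (a1) and (a2) hold, and consider algorithm (1.3).*

1. *If $d=1$ and $F'''(x^*)\ne0$, it converges from every $x_0\ne x^*$ near $x^*$, and*
$$\frac{e_{n+1}}{e_n^3}\to\frac1{72}\left(\frac{F'''(x^*)}{F''(x^*)}\right)^2.$$
2. *If the quadratic form $Q$ is definite, it converges from every point of some cone $0<|s|<\rho$, $\|m\|<\rho'|s|$, and $e_{n+2}\le Ce_n^5$ for $n\ge1$.*
3. *If $Q$ takes both signs, every such cone contains a point $x_0$ for which $F'(x_1)$ is singular.*

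*Proof.* For $d=1$, (2.10) reads $s_+=-\frac18\alpha^2s^3+O(s^4)$, with $v=1$ and $\alpha=F'''(x^*)/(3F''(x^*))$. This proves 1.

Let $Q$ be definite, and put $\sigma=|s|+\|\theta\|$. For small $\sigma$, (2.10) gives
$$c|s|\sigma^2\le|s_+|\le C|s|\sigma^2,\qquad \sigma_+\le C(s^2/\sigma+|s|\sigma^2)\le C|s|.$$
So the cone is invariant if $\rho\ll\rho'\ll1$, and the iterates converge. Moreover, $\sigma_+^3\le C|s|^3\le C|s_+|$. For $n\ge1$ it follows that
$$|s_{n+2}|\le C|s_n|\sigma_n^2\sigma_{n+1}^2\le C\big(|s_n|^5+|s_n|^3\sigma_n^6\big)\le C|s_n|^5.$$

If $Q$ takes both signs, then $q$ does so on some segment. For $w$ on this segment and $x_0=(s,s^2w)$, (2.5) and (2.10) give $\det F'(x_1)=2s^3q(w)+O(s^4)$. For every small $s\ne0$, this vanishes somewhere on the segment. $\square$

In case 3 no argument with an invariant cone can work. We follow instead the variable $w=m/s^2$ over pairs of steps.

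**Lemma 2.2.** *Suppose (a1) and (a2) hold. There is an exponent $E$ with the following property. If $\Lambda\ge2$ and*
$$\|w\|\le\Lambda,\qquad|q(w)|,\,|h(w)|\ge\Lambda^{-1},\qquad0<|s|\le\Lambda^{-E},\tag{2.12}$$
*then two steps of (1.3) from $(s,s^2w)$ are well defined. The first gives $(s^3(q+s\tau_1),\,s^4\tau_2)$. The second gives $(\tilde s,\tilde s^2\tilde w)$, where*
$$\tilde s=s^5\frac{h(w)}{q(w)}(1+s\tau_3),\qquad\tilde w=R(w)+s\tau_4.\tag{2.13}$$
*The functions $\tau_i(s,w)$ and their first derivatives are bounded by $\Lambda^E$.*

*Proof.* Let $\tau$ denote any function which, together with its first derivatives, is bounded on (2.12) by a fixed power of $\Lambda$. Sums and products of such functions are of the same kind. So are $1/q$, $1/h$ and, for large $E$, $1/(1+s\tau)$. An $O_i$ is a sum of monomials of degree $i$ with analytic coefficients, so its value at a point $s\tau$ has the form $s^i\tau$.

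Lemma 2.1 with $\theta=sw$ gives
$$\hat s=s^3(q+s\tau),\qquad\hat m=s^4(p+s\tau),\qquad\hat\theta=\hat m/\hat s=s(p/q+s\tau).$$
Hence $Q(\hat s,\hat\theta)=s^2(h/q^2+s\tau)$ and $-\frac18SP(\hat s,\hat\theta)=s(Kp/q+s\tau)$. A second use of Lemma 2.1 gives
$$\tilde s=s^5(h/q+s\tau),\qquad\tilde m=s^{10}(q^2Kp+s\tau).$$
Now divide $\tilde m$ by $\tilde s^2$. $\square$

The next lemma shows that the first step spreads the starting directions over an open set of values of $w$.

**Lemma 2.3.** *Suppose (a1)–(a3) hold, and let $a,b$ be the functions (2.9) for algorithm (1.3). Outside a proper algebraic subset of $M$ we have $a(0,\theta)\ne0$, and $W(\theta)=b(0,\theta)/a(0,\theta)^2$ satisfies $W(\theta)\ne0$ and $\det W'(\theta)\ne0$.*

*Proof.* Fix $\theta$ with $\lambda=\lambda(\theta)\ne-1/3$, and let $s\to0$. Then $y=(\frac12s(1+\lambda),0)+O(s^2)$. Up to $O(s^2)$, the first columns of $F'(x)$ and $T$ are $s(2,S\theta)$ and $s(1+3\lambda,-S\theta)$. Their second block columns are $(0,I)+O(s)$ and $(0,2I)+O(s)$.

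Next, $Tz=(s^2\lambda(1+\lambda)+O(s^3),\,O(s^2))$. With $\zeta=\lambda(1+\lambda)/(1+3\lambda)$, this gives
$$z=(s\zeta,0)+O(s^2),\qquad F(z)=(s^2\zeta^2,z_M)+O(s^3).$$
In the last substep $z_M$ cancels to this accuracy, and
$$a(0,\theta)=\zeta-\Big(\frac16+\frac4{3(1+3\lambda)}\Big)\zeta^2,\qquad b(0,\theta)=\Big(\frac16-\frac2{3(1+3\lambda)}\Big)\zeta^2S\theta.$$
Since $\lambda\not\equiv0$, we have $a(0,\cdot)\not\equiv0$. The rational map $W$ extends analytically to $\theta=0$, where its derivative $-S/2$ is invertible. $\square$

**Theorem 2.3.** *Suppose (a1)–(a4) hold, and let $0<\varepsilon<1$. For a set of $x_0$ of density one, algorithm (1.3) is well defined, and there are $\chi>0$ and $\kappa\in(3-\varepsilon,3+\varepsilon)$, depending on $x_0$, such that*
$$5^{-j}\log e_{2j+1}\to-\chi,\qquad5^{-j}\log e_{2j+2}\to-\kappa\chi.\tag{2.14}$$
*In particular, $x_n\to x^*$ Q-superlinearly, and*
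$$\frac{\log e_{n+2}}{\log e_n}\to5,\qquad|\log e_n|^{1/n}\to\sqrt5.$$

*Proof.* We discard the orbits that come too close to one of three quadrics. The logarithms of the excluded distances must grow fast enough for the discarded measure to be small, but more slowly than $5^j$.

*Step 1: the limiting map.* Put $\varrho=q^4/h^2$ and $w_*=-S^{-1}\gamma$. Then $R(w)=\varrho(w)K^2(w-w_*)$, and $h$ is homogeneous of degree two in $w-w_*$. The determinant formula for a rank-one update gives
$$\det R'(w)=(\det K)^2\varrho^k\,\frac{\Delta}{q},\qquad\Delta(w)=4q'(w)(w-w_*)-3q(w).\tag{2.15}$$
The polynomials $q,h,\Delta$ have the nonzero quadratic parts $\lambda(w)$, $\lambda(Kw)$, $5\lambda(w)$.

Let $\langle w\rangle=\|w\|$ in case (i) of (a4), and $\langle w\rangle=1+\|w\|$ in case (ii). In both cases $|q|,|h|,|\Delta|\le C\langle w\rangle^2$. Call $w$ *$t$-admissible* if
$$|q(w)|,\ |h(w)|,\ |\Delta(w)|\ \ge\ e^{-t}\langle w\rangle^2>0.$$
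For such $w$,
$$ce^{-4t}\langle w\rangle^4\le\varrho\le Ce^{2t}\langle w\rangle^4,\qquad\|R(w)\|\le C\varrho\langle w\rangle,\qquad\big|\log|h/q|\big|\le t+C.\tag{2.16}$$
In case (i) we also have $\|R(w)\|\ge c\varrho\langle w\rangle$.

We use the following measure and boxes:
$$d\mu=\frac{ds}{|s|}\,\frac{dw}{\langle w\rangle^k},\qquad\mathcal B(L,H)=\big\{(s,w):\ \big|\log|s|+L\big|\le H,\ \big|\log\langle w\rangle\big|\le H\big\}.$$
For $H\ge1$ we have
$$\mu\{(s,w)\in\mathcal B(L,H):\ w\text{ is not }t\text{-admissible}\}\le CH^2e^{-t/2}.\tag{2.17}$$
Indeed, each of the three polynomials has a nonzero constant second derivative in some direction. On every line in that direction, the set where its modulus is below $u$ has length at most $C\sqrt u$. So the inadmissible part of a shell $2^i\le\langle w\rangle<2^{i+1}$ has volume at most $C2^{ik}e^{-t/2}$. Summing over $O(H)$ shells and integrating in $s$ proves (2.17).

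In case (ii), $R$ is continuous at $0,\dots,R^{N-1}(0)$, and the points $R(0),\dots,R^N(0)$ are nonzero. We can therefore fix $\delta\in(0,1)$ such that any sequence with $\|u_0\|<\delta$ and $\|u_{i+1}-R(u_i)\|<\delta$ satisfies $\|u_i\|\ge\delta$ for $1\le i\le N$. In case (i), put $\delta=1$.

*Step 2: admissible orbits.* Let $\Psi(s,w)=(\tilde s,\tilde w)$ be the double step. Fix a large $t$, put $B=41kt$, and let $L$ be large in terms of $t$. Consider an orbit $(s_j,w_j)$ of $\Psi$ starting in $\mathcal B(L,t)$.

In case (ii), call an index $i\ge1$ a *visit* if $\|w_i\|<\delta$. In case (i) there are, by definition, no visits. Let $\nu_j$ be the number of visits $i\le j$, and put
$$t_j=4^j(4k)^{\nu_j}t.$$
We claim that if $w_i$ is $t_i$-admissible for every $i<j$, then $(s_j,w_j)$ is defined and
$$t_j\le4k(9/2)^jt,\qquad(s_j,w_j)\in\mathcal B(5^jL,5^jB).\tag{2.18}$$

This holds for $j=0$. Assume it up to $j$, and let $w_j$ be $t_j$-admissible. Put $\Lambda=\exp(3\cdot5^jB)$. Then $\|w_j\|\le\Lambda$, and $|q|,|h|,|\Delta|\ge\Lambda^{-1}$ at $w_j$. Hence $\|R(w_j)\|$ and $|\det R'(w_j)|$ are bounded below by a fixed power of $\Lambda^{-1}$. On the other hand,
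$$|s_j|\le\Lambda^{-(L-B)/(3B)}.$$
Thus, for $L$ large independently of $j$, Lemma 2.2 applies and its error terms are smaller than any prescribed power of $\Lambda^{-1}$. In particular:

* $\|w_{j+1}-R(w_j)\|\le\frac12\min\{\delta,\|R(w_j)\|\}$;
* the Jacobian determinant of $\Psi$ in the coordinates $(\log|s|,w)$ differs from $5\det R'(w_j)$ by at most $|\det R'(w_j)|$.

By the first property and the choice of $\delta$, visits up to time $j+1$ are more than $N$ apart. So $\nu_{j+1}\le1+(j+1)/N$. Since $(4k)^{1/N}\le9/8$, the first part of (2.18) follows for $j+1$.

For large $t$, (2.13) and (2.16) give
$$\begin{gathered}\big|\log|s_{j+1}|-5\log|s_j|\big|\le5t_j,\qquad\log\langle w_{j+1}\rangle\le5\log\langle w_j\rangle+5t_j,\\ \big|\log\langle w_{j+1}\rangle\big|\le5\big|\log\langle w_j\rangle\big|+5t_j.\end{gathered}\tag{2.19}$$
The last inequality uses the lower bound for $\|R\|$ in case (i), and $\langle w\rangle\ge1$ in case (ii). Since $t+\sum_{i\le j}5^{-i}t_i\le t+40kt\le B$, the second part of (2.18) follows as well.

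*Step 3: most orbits stay admissible.* Let $J_j$ be the modulus of the Jacobian of $\Psi$ with respect to $\mu$ at $(s_j,w_j)$, for an orbit admissible up to time $j$. By (2.15) and Step 2,
$$J_j\ge ce^{-t_j}\left(\frac{\varrho(w_j)\langle w_j\rangle}{\langle w_{j+1}\rangle}\right)^k.$$
If $j+1$ is not a visit, then $\langle w_{j+1}\rangle\le C\|w_{j+1}\|\le C\varrho(w_j)\langle w_j\rangle$. In this case
$$J_j\ge ce^{-t_j},\qquad t_{j+1}=4t_j.$$
If $j+1$ is a visit, then $\langle w_{j+1}\rangle\le2$ and $\langle w_j\rangle\ge1$. In this case (2.16) gives
$$J_j\ge ce^{-(4k+1)t_j},\qquad t_{j+1}=16k\,t_j.$$
Now $\frac25+1<\frac25\cdot4$ and $\frac25+4k+1<\frac25\cdot16k$. For large $t$, induction therefore yields
$$J_0J_1\cdots J_{j-1}\ge e^{-2t_j/5}.\tag{2.20}$$

We also need to bound the number of preimages. Restrict $F$ to a small closed cube about $0$. The graph of $\Psi$ is then globally subanalytic, since it is defined by arithmetic operations and restricted analytic functions. By Gabrielov's uniform finiteness theorem, the fibres of a globally subanalytic map have a uniformly bounded number of connected components (see [6]). A preimage at which the Jacobian is nonzero is isolated in its fibre. So there is a constant $D$ such that every point has at most $D$ such preimages.

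Let $G_{j,\nu}\subset\mathcal B(L,t)$ consist of the points whose orbit first fails to be admissible at time $j$, with $\nu_j=\nu$. On this set $t_j$ is constant and $\Psi^j$ is at most $D^j$-to-one. The change of variables formula, with (2.17), (2.18) and (2.20), gives
$$\mu(G_{j,\nu})\le D^je^{2t_j/5}\cdot C(5^jB)^2e^{-t_j/2}\le CB^2(25D)^j\exp(-4^jt/10).$$
Hence the points of $\mathcal B(L,t)$ whose orbit ever fails to be admissible have $\mu$-measure at most
$$\phi(t)=Ct^2\sum_{j\ge0}(j+1)(25D)^j\exp(-4^jt/10).$$
This bound is independent of $L$, and $\phi(t)\to0$ as $t\to\infty$.

*Step 4: the starting points.* Given $\eta>0$, choose $D_r$ as in (2.8), with $\Theta$ avoiding the exceptional sets of (2.9) and Lemma 2.3. For $x_0=(s,s\theta)\in D_r$, write $x_1=(s_0,s_0^2w_0)$. Then
$$\log|s_0|=\log|s|+\log|a(s,\theta)|,\qquad w_0=b(s,\theta)/a(s,\theta)^2.$$
As $r\to0$, the Jacobian determinant of this map in the variables $(\log|s|,\theta)$ tends to $\det W'(\theta)$, uniformly on $\Theta$. Its multiplicity is bounded, as in Step 3. For large $t$ and small $r$, its image lies in $\mathcal B(L,t)$ with $L=\log(1/r)$.

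Lebesgue measure equals $|s|^d\,d\log|s|\,d\theta$. So the points of $D_r$ whose orbit ever fails to be admissible have volume at most $C_\Theta r^d\phi(t)$. Choose $t$ large and then $r$ small. Then all but a fraction $2\eta$ of $U(0,r)$ produces orbits that are admissible for ever.

*Step 5: the order.* For such an orbit, $\sum_j5^{-j}t_j<\infty$. By (2.18) and (2.19), $5^{-j}\log|s_j|\to-\chi$ with $|\chi-L|\le B$. The sequence $5^{-j}\log\langle w_j\rangle$ is bounded and its increases are summable. It therefore has a limit $\omega$, with $|\omega|\le B$.

By Lemma 2.2 and admissibility,
$$\log e_{2j+1}=\log|s_j|+O(1),$$
$$\log e_{2j+2}=3\log|s_j|+\log|q(w_j)|+O(1)=3\log|s_j|+2\log\langle w_j\rangle+O(t_j).$$
This proves (2.14) with $\kappa=3-2\omega/\chi$. For small $r$ we have $|\kappa-3|\le2B/(L-B)<\varepsilon$. Since $\eta$ was arbitrary, these starting points have density one. The remaining assertions follow from (2.14) and $1<\kappa<5$. $\square$

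**Remark 2.1.**

1. By (2.14), steps of order $\kappa\approx3$ alternate with steps of order $5/\kappa\approx5/3$. Lemma 2.2 shows why. A cubic step reduces the error from $s$ to $s^3$, but leaves the angle with the null direction at size $s$. The next step gains only the square of this angle.
2. The computational order $\log(e_{n+1}/e_n)/\log(e_n/e_{n-1})$ used in [1] does not reveal $\sqrt5$. Along even and odd $n$ it tends to $(5-\kappa)/(\kappa-1)$ and $5(\kappa-1)/(5-\kappa)$, respectively. For small $\varepsilon$ these limits are close to $1$ and $5$.

## 3. Numerical examples

**Example 3.1.** For any $k\ge1$ and $0\ne\gamma\in\mathbb R^k$, let
$$F(s,m)=\big(s^2+s^3-\|m\|_2^2,\ (1+s)m+s^3\gamma\big).$$
Here $S=I$ and $q(w)=-\|w\|_2^2-\frac18$. The polynomial $h$ vanishes only at $-\gamma$, and elsewhere $R(w)$ is a positive multiple of $w+\gamma$. So the orbit of $0$ stays on the ray $[0,\infty)\gamma$, and (a3) and (a4)(ii) hold. Theorem 2.3 and part 2 of Theorem 2.2 both apply.

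**Example 3.2.** The quadratic system
$$F(s,m_1,m_2)=\big(s^2+m_1^2-m_2^2,\ (1+s)m_1,\ (1+s)m_2\big)$$
satisfies (a3) and (a4)(i), and $Q$ takes both signs. So (1.3) meets a singular Jacobian from some point of every cone about the $s$-axis, yet it has order $\sqrt5$ on a set of density one.

From $x_0=(0.1,\,0.01,\,0)$, direct evaluation gives $x_1\approx(7.85\cdot10^{-4},\,-1.01\cdot10^{-5},\,0)$. The leading terms of (2.10) then predict about $7$, $17$, $36$ and $88$ correct digits for $x_2,\dots,x_5$. At its asymptotic rate, algorithm (1.2) gains $0.73$ digits per step.

**Example 3.3.** The condition $\lambda\not\equiv0$ cannot be dropped. For $F(s,m)=(s^2,(1+s)m)$, one step of (1.3) gives exactly
$$x_1=\Big(0,\ -\frac{s^2(2+s)\,m}{(1+s)^2(4+s)^2}\Big).$$
For small $x_0$ with $sm\ne0$, we have $x_1\ne x^*$ and $F'(x_1)$ is singular.

**Example 3.4.** The results do not extend uniformly to nearly singular equations. For $F(x)=x^2-1$, algorithm (1.3) becomes
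$$z_n=\frac{3x_n^2+1}{x_n(x_n^2+3)},\qquad x_{n+1}=\frac{z_n(3-z_n^2)}2.$$
As $|x_0|\to\infty$, we get $x_1\sim9/(2x_0)$ and $x_2\sim-4x_0^3/3^9$, so the iteration diverges for large $|x_0|$. By scaling, it diverges for $x^2-\epsilon^2$ whenever $|x_0/\epsilon|$ is large. An implementation for perturbed data therefore needs a stopping rule or a safeguard.

## 4. Conclusions

Two algorithms with the same cost and the same formula for $T_n$ behave very differently at a generic analytic fold. On sets of density one, (1.2) is linear with ratio $3/16$, whereas (1.3) has order three on the line and R-order exactly $\sqrt5$ in every higher dimension. We have not treated null spaces of dimension greater than one, or infinite-dimensional spaces.
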